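# A Short Proof That Lexical Types Determine Parses in a Class of Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Oates, Armstrong, Harris and Nejman (2004) gave conditions on a context-free grammar under which each of its strings has exactly one semantically valid parse. This paper proves their theorem in two paragraphs, without lemmas or outside results, by showing that every well-typed tree over part of a sentence is a subtree of the sentence's derivation tree. The argument replaces the original induction on derivation trees, whose key step is incomplete. It also works under a weaker hypothesis than the printed one. Their second theorem, on the inference of types, receives a short proof as well.

## Introduction

Some classes of context-free grammars can be learned from positive examples when each example comes with the shape of its derivation tree (Sakakibara 1992). Oates et al. (2004) proposed recovering that shape from the semantic types of the words. In general a string has several bracketings that pass type checking. Their main result, Theorem 1, describes a class of grammars for which it has only one.

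Their proof works from the root. It splits a sentence in two, assumes inductively that each half has one parse, and then has to account for every rival parse that cuts across the split. That last task is the whole difficulty, and it is handled by an assertion that does not follow from the inductive assumption.

The key to the proof given here is to hold the derivation tree fixed and follow the rival parse up from the words. Each step of the rival joins two adjacent subtrees of the derivation tree, and the hypothesis says that these can be joined only if they are siblings. A crossing bracket therefore never forms, and there is none to analyze.

The contributions are (1) a short and complete proof of Theorem 1, which also yields a parser that makes a linear number of type tests, and (2) a short proof of the companion result, Theorem 2. Both theorems are due to Oates et al. The observation about adjacent subtrees is borrowed from precedence parsing (Wirth & Weber 1966).

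## Background

This section fixes the notation for grammars, trees and types. The setting is that of Oates et al.

### Grammars and Trees

Throughout, $G$ is a context-free grammar in Chomsky Normal Form with start symbol $S$ and language $L(G)$. Each production is $X \to YZ$ or $X \to \sigma$, where $X, Y, Z$ are non-terminals and $\sigma$ is a terminal, or *word*.

Fix a string $s$. Substrings of $s$ are always taken with their positions, so two occurrences of a word count as different. A *tree* over a substring is either a single word, called a *leaf*, or a pair $(U\,V)$ of trees in which $V$ begins immediately after $U$ ends. A *subtree* consists of a node and everything below it.

A derivation tree of $s$ is regarded as a tree in this sense by treating each use of $X \to \sigma$ as the leaf $\sigma$ with label $X$. Every node then has a non-terminal label. Labels are ignored when trees are compared.

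### Semantic Types

The types are $e$, $t$, and $\langle \alpha, \beta \rangle$ for any types $\alpha$ and $\beta$. A function of type $\langle \alpha, \beta \rangle$ applies to an argument of type $\alpha$, standing on either side of it, and the result has type $\beta$. Write $canapply(A,B)$ when one of $A$ and $B$ can be applied to the other. The function always has the longer type, so the two types determine both the direction of application and the result.

Each terminal and non-terminal of $G$ has one type, and $S$ has type $t$. Productions respect types:

- In $X \to \sigma$, the symbols $X$ and $\sigma$ have the same type.
- In $X \to YZ$, one of $Y$ and $Z$ applies to the other, and the result has the type of $X$.

A leaf is *well-typed* and has the type of its word. A tree $(U\,V)$ is well-typed if $U$ and $V$ are well-typed and one applies to the other. Its type is that of the result. A *semantically valid parse* of $s$ is a well-typed tree of type $t$ over all of $s$. It need not be a derivation tree of $G$.

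Because productions respect types, every subtree of a derivation tree is well-typed and has the type of its root label. In particular, a derivation tree of $s \in L(G)$ is a semantically valid parse of $s$.

## Recovering Syntax from Lexical Types

This section proves the main theorem, compares the proof with the original, and derives a parsing procedure from it.

### Uniqueness of the Semantically Valid Parse

Let $right(X)$ be the set of non-terminals that end some string derived from $X$ in at least one step, and let $left(X)$ be the set of those that begin one. Thus, in a derivation tree, the nodes after $X$ on the path from $X$ to its last leaf have labels in $right(X)$. Those after $X$ on the path to its first leaf have labels in $left(X)$.

Oates et al. also put terminals in these sets. Leaving them out only weakens the hypothesis, so the statement below implies theirs.

**Theorem 1** *Suppose that no production $X \to YZ$ of $G$ satisfies either of these conditions:*

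1. *$canapply(A,B)$ for some $A \in right(Y) \cup \{Y\}$ and $B \in left(Z)$;*
2. *$canapply(A,B)$ for some $A \in right(Y)$ and $B \in left(Z) \cup \{Z\}$.*

*Then every $s \in L(G)$ has exactly one semantically valid parse.*

**Proof:** Fix a derivation tree $T$ of $s$. It is a semantically valid parse. Since $T$ is its own only subtree covering all of $s$, it suffices to show that *every well-typed tree over a substring of $s$ is a subtree of $T$*. Use induction on the size of the well-typed tree. A leaf is certainly a subtree of $T$.

Let $(U\,V)$ be well-typed. By induction $U$ and $V$ are subtrees of $T$, so their root labels $A$ and $B$ satisfy $canapply(A,B)$. Let $X \to YZ$ be the production at their lowest common ancestor in $T$. As $U$ and $V$ are adjacent, $U$ contains the last leaf under $Y$ and $V$ contains the first leaf under $Z$. So either $U$ is the whole subtree at $Y$ or $A \in right(Y)$, and either $V$ is the whole subtree at $Z$ or $B \in left(Z)$. But $B \in left(Z)$ would give condition 1, and $A \in right(Y)$ would give condition 2. Hence $(U\,V)$ is the subtree at $X$. $\square$

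The unique parse is the derivation tree with its labels removed. For grammars in this class, strings and lexical types therefore supply the input needed by any algorithm that learns from unlabeled derivation trees.

### Why Terminals Are Left Out

Every derivation tree with at least two words uses some production $X \to YZ$ whose children are both leaves. If the right leaf comes from $Z \to \sigma$, then $canapply(Y,\sigma)$ holds, because $\sigma$ and $Z$ have the same type. Admitting $\sigma$ to $left(Z)$ would make condition 1 true. Read literally, then, the printed hypothesis allows only languages of one-word strings, for which the conclusion is trivial. The original inductive step speaks of non-terminals on the edges of a tree, so the definition used here appears to be the intended one.

With this definition the theorem covers infinite languages. Consider the grammar

$$
\begin{aligned}
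S &\to NP\ \,VP & NP &\to \textit{Ann}\\
VP &\to SV\ \,S & VP &\to \textit{sleeps}\\
&& SV &\to \textit{thinks}
\end{aligned}
$$

in which $NP$, $VP$ and $SV$ have types $e$, $\langle e,t \rangle$ and $\langle t, \langle e,t \rangle \rangle$. The sets $right(NP)$ and $right(SV)$ are empty, $left(VP) = \{SV\}$, and $left(S) = \{NP\}$. The hypothesis requires only that neither of $NP$ and $SV$ apply to the other, which is true.

### Comparison with the Original Argument

The original inductive step uses two facts about the root production $X \to YZ$. The strings under $Y$ and $Z$ each have a unique parse, and this production satisfies neither condition. These facts alone do not give uniqueness for the whole string. Take the lexicon in Table 1 and the grammar

$$S \to Y X_d, \qquad Y \to W X_c, \qquad W \to X_a X_b,$$

together with $X_\sigma \to \sigma$ for each word $\sigma$. Here $W$ has type $t$ and $Y$ has type $e$.

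Table 1: A lexicon for which uniqueness does not pass from the halves to the whole.

| Word | Semantic type |
|---|---|
| $a$ | $\langle t,t \rangle$ |
| $b$ | $t$ |
| $c$ | $\langle t,e \rangle$ |
| $d$ | $\langle e,t \rangle$ |

The only well-typed tree over $abc$ is $((ab)c)$, since $(bc)$ has type $e$ and cannot combine with $a$. The word $d$ has just one tree. The root production satisfies neither condition, because $left(X_d)$ is empty, $right(Y) = \{X_c\}$, and $c$ cannot combine with $d$. Yet $(((ab)c)d)$ and $(a((bc)d))$ are both semantically valid.

This does not contradict the theorem, since the lower production $Y \to W X_c$ satisfies condition 2. It shows that the original inductive assumption is too weak: it says nothing about a well-typed fragment such as $(bc)$ that belongs to no parse of its own half. The proof above excludes such fragments directly. Once they are excluded, uniqueness is immediate, and the induction on the height of the derivation tree can be dropped altogether.

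### Computing the Parse

Oates et al. find semantically valid parses with a cubic-time chart algorithm that works for any lexicon. For the grammars of Theorem 1 a stack is enough. Push the words from left to right, and after each push keep joining the top two trees for as long as one applies to the other.

**Corollary** *Under the hypothesis of Theorem 1, this procedure finds the semantically valid parse of an $n$-word string in $L(G)$ with fewer than $2n$ tests of $canapply$.*

**Proof:** At most $n-1$ tests succeed and at most $n$ fail. At the end, the trees on the stack partition the string and no two neighbors can combine. They are well-typed, so by the proof of Theorem 1 they are subtrees of the derivation tree $T$.

Suppose there are at least two. Let $U$ be one whose root is deepest in $T$, and let $V$ be its sibling in $T$. The stack tree containing the first leaf of $V$ cannot properly contain $V$, since it would then overlap $U$. It cannot lie properly inside $V$, since it would then be deeper than $U$. So it is $V$. But siblings are adjacent and can combine, a contradiction. Hence the stack holds only $T$. $\square$

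## Recovering Types from Syntax

Now suppose that the productions of $G$ are known, along with the direction of application in each binary production, but that some types are hidden. A non-terminal *never applies* if it is not the function in any binary production.

**Theorem 2** *The types of all non-terminals of $G$ can be inferred from the types of those that never apply.*

**Proof:** Compute the type of a non-terminal $Y$ recursively. If $Y$ never applies, its type is given. Otherwise choose a production $X \to YZ$ or $X \to ZY$ in which $Y$ is the function, and use

$$type(Y) = \langle\, type(Z),\ type(X) \,\rangle .$$

The true types satisfy this equation, so those of $Z$ and $X$ are strictly shorter than that of $Y$. By induction on the length of the true type, the recursion halts with the correct answer. $\square$

Each production $X \to \sigma$ then gives the type of its word. The inference rule is that of Oates et al., as is the idea that a type cannot contain itself. Measuring length merely removes the need for their dependency graph and marking procedure.

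## Conclusion

Theorem 1 follows from one fact: under its hypothesis, adjacent subtrees of a derivation tree can combine only when they are siblings. The same fact shows that greedy combination finds the parse. Theorem 2 follows because the type of a function is longer than the types of its argument and its result.

The closest earlier work is Oates et al. (2004), which contains the only previous proof of Theorem 1 that I know of. The same authors have an earlier paper on the subject (Oates et al. 2003), whose text I have not seen. Classifying adjacent symbols by the production at which they meet, using sets of leftmost and rightmost descendants, is the basic device of precedence parsing (Floyd 1963; Wirth & Weber 1966). Hladký (1972) studies its connection with unambiguity. The claim that work done on a substring always belongs to the final parse resembles the local parsability of operator precedence grammars (Barenghi et al. 2013). Those results concern derivations in a given grammar, whereas a semantically valid parse is not assumed to be a derivation in $G$. The proofs above rely on none of them.

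Grammars that satisfy condition 1 or 2 may still have unique parses, because a stray well-typed fragment need not extend to a parse of the whole sentence. Treating such grammars would require an argument that takes the fragment's context into account.

## References

Barenghi, A.; Crespi Reghizzi, S.; Mandrioli, D.; and Pradella, M. 2013. Parallel parsing of operator precedence grammars. *Information Processing Letters* 113(7):245–249.

Floyd, R. W. 1963. Syntactic analysis and operator precedence. *Journal of the ACM* 10(3):316–333.

Hladký, M. 1972. Precedence relations and their connection with unambiguity of context-free grammars. *Kybernetika* 8(1):1–11.

Oates, T.; Armstrong, T.; Harris, J.; and Nejman, M. 2003. Leveraging lexical semantics to infer context-free grammars. In *European Conference on Machine Learning*, 65–76.

Oates, T.; Armstrong, T.; Harris, J.; and Nejman, M. 2004. On the relationship between lexical semantics and syntax for the inference of context-free grammars. In *Proceedings of the Nineteenth National Conference on Artificial Intelligence (AAAI)*.

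Sakakibara, Y. 1992. Efficient learning of context-free grammars from positive structural examples. *Information and Computation* 97:23–60.

Wirth, N., and Weber, H. 1966. EULER: A generalization of ALGOL, and its formal definition: Part I. *Communications of the ACM* 9(1):13–25.
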